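# Loss Consistency without Pairs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency regularization improves on plain data augmentation by using the knowledge of which augmented sample came from which original. DAIR (Huang et al., 2021) extends it to label-changing augmentation by comparing losses, but it still needs this pairing. We determine when the pairing is necessary. Consider regression with an $s$-smooth function of $d$ variables, and an augmenter that preserves each of $k$ losses of the true model. With the pairing, DAIR attains the minimax error $n^{-s/d}$ up to logarithms. Without it, there is a sharp threshold at $ks=d$.

If $ks>d$, matching the two lists of losses, which for $k=1$ means sorting them, attains the same rate. This holds even when the distributions of the two lists carry no information about the true model. If $ks<d$, no unpaired algorithm improves on the rate obtained by discarding the augmented data, and under spurious correlation none converges faster than a power of $\log n$. We also prove a guarantee for sorting that covers general losses and model classes. In the model without spurious correlation, we give a quadratic-time algorithm that approaches the optimal exponent above the threshold.

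## 1 Introduction

A model trained by empirical risk minimization (ERM) may rely on correlations that disappear at test time. A common remedy is to train on transformed copies of the data as well (DA-ERM). The transformation is *invariant* if it keeps the label and *covariant* if it changes the label along with the input.

**Consistency regularization** also asks the model to treat a sample and its copy alike. Yang et al. (2023) prove gains in sample efficiency from such penalties, and Heinze-Deml & Meinshausen (2021) and Bai et al. (2025) prove robustness guarantees. Heinze-Deml & Meinshausen already consider a penalty on the variation of the loss. Huang et al. (2021) introduced data augmented loss invariant regularization (DAIR) and showed that comparing losses also handles covariant augmentation.

All of these methods need to know which samples belong together. Huang et al. list this as the first limitation of DAIR. They also warn that their comparison with IRM (Arjovsky et al., 2019) and REx (Krueger et al., 2021) may be unfair, since those methods receive the originals and the copies as two unpaired environments. This raises a basic question: *can any algorithm that sees only the two lists do as well as DAIR?*

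**Unpaired methods** either try to learn the correspondence (Mahajan et al., 2021) or compare environments through the distribution of residuals (Peters et al., 2016) or losses (Nguyen et al., 2024). Our regularizer is of the second kind, so matching loss distributions is not itself new. We show that on finite lists it can enforce equality of losses *pair by pair*, which is much stronger than equality in distribution.

**Broken samples**, that is, pairs whose correspondence has been lost, go back to DeGroot et al. (1971). Bai & Hsing (2005) and Jiao et al. (2025) characterize when the dependence is detectable if the joint law is known. Noise thresholds are known for an unknown linear map (Lufkin et al., 2024; Gong et al., 2026) and an unknown monotone map (Durot & Mukherjee, 2024). Bi et al. (2026) estimate a joint density from batches of broken samples. Syrota et al. (2026) observe that shuffled copies of the same points can identify an alignment that independent samples cannot. In our problem the relation between the lists is exact but is an unknown multivariate function, and the threshold is in its smoothness.

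In this paper, we answer the question above on both sides of that threshold. Table 1 summarizes the result. Section 2 defines the unpaired regularizer and gives its general guarantee, and Section 3 establishes the threshold. All proofs are in the appendix.

| | Paired | Unpaired, $ks>d$ | Unpaired, $ks<d$ |
|---|---|---|---|
| No spurious correlation (clean laws) | $n^{-s/d}$ | $n^{-s/d}$ | $n^{-s/(2s+d)}$ |
| Spurious correlation allowed (admissible laws) | $n^{-s/d}$ | $n^{-s/d}$ | at least $(\log n)^{-C}$ |

*Table 1: Minimax $L^2$ error for the laws defined in Section 3. The entries $n^{-s/d}$ hold up to logarithmic factors.*

## 2 Sorted DAIR: Loss Consistency without Pairs

Let $(z_i,\tilde z_i)$, $i\le n$, be i.i.d. pairs of an original and an augmented sample. A *paired* learner sees the pairs. An *unpaired* learner sees $z_1,\dots,z_n$, and sees the augmented samples in uniformly random order.

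We allow the loss to be a sum $\ell=\ell_1+\dots+\ell_k$ of nonnegative terms, for example one per output. Write

$$a(z;\theta)=\big(\sqrt{\ell_1(z;\theta)},\dots,\sqrt{\ell_k(z;\theta)}\big),\qquad A_i=a(z_i;\theta),\qquad B_i=a(\tilde z_i;\theta).$$

The paired objective is

$$\frac1{2n}\sum_i\big(\ell(z_i;\theta)+\ell(\tilde z_i;\theta)\big)+\frac\lambda n\sum_i\|A_i-B_i\|_2^2. \tag{DAIR}$$

For $k=1$ this is DAIR-SQ of Huang et al. *Sorted DAIR* replaces the last term by $\lambda\mathcal R_{\rm sort}(\theta)$, where

$$\mathcal R_{\rm sort}(\theta)=\min_{\pi}\frac1n\sum_i\|A_i-B_{\pi(i)}\|_2^2 \tag{Sorted DAIR}$$

and $\pi$ ranges over permutations. This is an assignment problem, solved by sorting when $k=1$. It does not use the pairing.

### 2.1 Why can sorting replace the pairing?

The minimum over $\pi$ can only lower the penalty, so a model might make it small through a wrong matching. The next theorem limits this.

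Let $k=1$, and let $A,B$ be the root losses of $\theta$ on a fresh pair. Put

$$\Delta(\theta)=\min_\pi\frac1n\sum_i|A_i-B_{\pi(i)}|\le\sqrt{\mathcal R_{\rm sort}(\theta)}.$$

Let $H(\delta)$ be the logarithm of the least number of models needed to approximate every $a(\cdot;\theta)$ uniformly within $\delta$.

**Theorem 1.** *Suppose that for every $\theta$, both $A$ and $B$ have densities bounded by $\kappa\ge1$. Fix $\tau,\delta>0$ and $\alpha\in(0,1)$, and let $N=\min\{n,1/\tau\}$. With probability at least $1-\alpha$, every $\theta$ satisfies*

$$\mathbb P(|A-B|>\tau)\le\sqrt{\frac{10\kappa}{N}}\left(\frac{\sqrt n\,(\Delta(\theta)+3\delta)}{\tau}+\sqrt{2H(\delta)+2\log(1/\alpha)}\right).$$

The left side concerns the true pairing, while the right side uses only the lists. At resolution $\tau$, the lists have effective sample size $\min\{n,1/\tau\}$.

**Exact invariance.** Suppose $H(\delta)=o(1/\delta)$ and some model with finite risk has $A=B$. Let $\lambda/n^2\to\infty$. Comparing objective values shows that the Sorted DAIR minimizer has $n\Delta\to0$ in probability, and has training loss no larger than that model's. Take $\tau=1/n$ and let $n\delta\to0$ slowly. Theorem 1 then gives $\mathbb P(|A-B|>1/n)\to0$ in probability.

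**Approximate invariance.** Suppose root losses lie in $[0,1]$ and $H(\delta)\le D\log(C/\delta)$, as for a Lipschitz family with $D$ bounded parameters. Suppose some model has $A$ and $B$ equal in law and $\mathbb E|A-B|\le\epsilon$. Since $\Delta$ is the $L^1$ distance between the two empirical distribution functions, Cauchy–Schwarz gives $\mathbb E\Delta\le\sqrt{\epsilon/n}$ for that model. Taking $\delta=n^{-2}$ and $\tau\ge1/n$, a minimizer of $\Delta$ satisfies

$$\mathbb P(|A-B|>\tau)=O_P\big(\sqrt{\epsilon/\tau}+\sqrt{\tau D\log n}\big).$$

The cap $1/\tau$ is also a limit on information. Keep root losses in $[0,1]$, fix the data distribution, and let the augmenter resample $z$ within its width-$\tau$ bin of $a(\cdot;\theta)$. By Lemma 6 in the appendix, the lists contain at most $1+\lceil1/\tau\rceil\log(n+1)$ nats about $\theta$. We show next that a rough model class causes a similar obstruction even when the loss is preserved exactly.

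## 3 A sharp threshold on covariant tasks

Let $z=(x,y)\in[0,1]^d\times\mathbb R^k$ and $\ell_l(z;f)=(y_l-f_l(x))^2$. For $s>0$, let $\mathcal F$ consist of the functions $f:[0,1]^d\to\mathbb R^k$ whose coordinates have Hölder norm $\|f_l\|_{C^s}\le1$. This means that derivatives of order less than $s$ are bounded by 1, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant 1. Products of vectors are coordinatewise, and $|\cdot|$ is the maximum norm.

The augmenter preserves the losses of the true model $f^\star$ exactly when

$$y=f^\star(x)+\sigma T,\qquad \tilde y=f^\star(\tilde x)+\tilde\sigma T,\qquad \sigma,\tilde\sigma\in\{\pm1\}^k,\quad T\in[0,\infty)^k. \tag{1}$$

**Definition 2 (Admissible law).** A law of $(z,\tilde z)$ is *admissible* if (1) holds with $f^\star\in\mathcal F$ and $\mathbb E\|T\|_2^2\le\kappa$, and if on $\{T\in[2,3]^k\}$ the vector $(x,\tilde x,\sigma,\tilde\sigma,T)$ has a density between $1/\kappa$ and $\kappa$. The reference measure is Lebesgue measure, with counting measure on the signs.

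The noise $\sigma T$ may be correlated with $x$, so $f^\star$ need not be the training regression function. It is nevertheless the robust predictor. An adversary who keeps $T$ and chooses $(x,\sigma)$ makes a model $f$ suffer loss $\sup_x\sum_l(T_l+|f_l(x)-f_l^\star(x)|)^2$. The excess worst-case risk of $f\in\mathcal F$ is therefore of order $\|f-f^\star\|_\infty$.

We single out two families. Let $\varphi(y)=\prod_l(2+2\cosh y_l)^{-1}$ be the logistic density. In both families $x$ is uniform, and $\tilde z$ is a conditionally independent copy of $z$ given $T=a(z;f^\star)$.

- **Clean laws.** Here $y-f^\star(x)$ has density $\varphi$ and is independent of $x$. The augmenter draws a new input and new noise signs.
- **Spurious laws.** Here $y$ has density $\varphi$ and is independent of $x$. The correlation between noise and input cancels the signal, and the distribution of neither list depends on $f^\star$. The population objectives of DA-ERM, IRM and REx thus contain no information about $f^\star$.

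Since $e^{-\|u\|_1}\le\varphi(y+u)/\varphi(y)\le e^{\|u\|_1}$, both families are admissible once $\kappa$ exceeds a constant depending on $k$. We assume this. Below, $n$ is sufficiently large, and the constants $c,C>0$ depend only on $d,k,s,\kappa$ and any fixed exponents.

### 3.1 When is the pairing unnecessary?

**Theorem 3.** *Let $\lambda\ge n^{1+3s/d}$.*

*(a) Under every admissible law, a minimizer $\hat f$ of DAIR over $\mathcal F$ satisfies*

$$\mathbb E\|\hat f-f^\star\|_\infty\le C\,n^{-s/d}(\log n)^{1+(d+2)s/d}.$$

*(b) If $ks>d$, a minimizer of Sorted DAIR satisfies the same bound.*

*(c) Every estimator, paired or unpaired, has $\mathbb E\|\hat f-f^\star\|_{L^2}\ge c\,n^{-s/d}$ under some clean law.*

Part (b) includes the spurious laws. There, each list alone is pure noise, yet the two lists together determine $f^\star$ at the rate of noiseless interpolation.

### 3.2 When is the pairing indispensable?

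**Theorem 4.** *Let $ks<d$, and let $\hat f$ be any unpaired estimator.*

*(a) Under some clean law, $\mathbb E\|\hat f-f^\star\|_{L^2}\ge c\,n^{-s/(2s+d)}$.*

*(b) For every $\gamma>(k+1)s/(d-ks)$, under some spurious law, $\mathbb E\|\hat f-f^\star\|_{L^2}\ge c\,(\log n)^{-\gamma}$.*

Ordinary regression on the originals attains the rate in (a) (Stone, 1982). Thus for $k=1$ the optimal unpaired exponent jumps from $1/3$ to $1$ as $s$ crosses $d$. By (b), reaching error $\epsilon$ under spurious correlation takes $\exp(\epsilon^{-c})$ unpaired samples, while DAIR needs polynomially many pairs.

Counting explains the location of the threshold. At resolution $\tau$, equality of the two loss histograms gives about $\tau^{-k}$ equations, while $f^\star$ has about $\tau^{-d/s}$ unknown coefficients.

Counting does not prove the lower bound, because the losses agree to infinite precision. For each fixed $f^\star$, the law of the data is singular with respect to that of independent lists. The proof adds to $f^\star$ a random perturbation with components at all fine scales. The information left in the lists is then controlled by the squared $L^2$ norm of the density of the perturbation's values. We show that this quantity has the necessary exponential moments when $ks<d$.

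Theorem 4 also applies to any class containing $\mathcal F$. For example, for $s>(d+3)/2$ the Hölder ball lies in a norm ball of infinitely wide two-layer ReLU networks (Yang & Zhou, 2024). Part (b) therefore holds for that class when $k=1$ and $d\ge4$.

### 3.3 Can the paired rate be reached efficiently?

Sorted DAIR is nonconvex. For the clean laws, an explicit iteration avoids minimizing it.

**Theorem 5.** *Let $ks>d$ and $\eta>0$. There is an unpaired algorithm, using $O(n^2)$ arithmetic operations and evaluations of fixed functions, for which $\|\hat f-f^\star\|_\infty\le n^{-s/d+\eta}$ with probability tending to one, uniformly over the clean laws.*

The algorithm compares each original residual with all nearby augmented residuals. The true partner contributes the current error, and the others contribute nearly centered noise. Apart from arbitrarily small powers of $n$, one round maps an error $\tau$ to

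$$\tau^2+\big(\tau^2(\tau^k+1/n)\big)^{s/(2s+d)}.$$

For $ks>d$, this contracts small errors until they reach $n^{-s/d}$.

## 4 Conclusion

We determined when loss consistency needs pairing information. Above the threshold $ks=d$, the losses themselves supply what the pairing would provide, and Sorted DAIR matches the best paired method up to logarithms. Below it, no unpaired algorithm can close the gap to DAIR.

The boundary case $ks=d$ remains open. So do the exact unpaired rate under spurious correlation below the threshold, and efficient estimation under spurious correlation above it.

## 5 Limitations & Broader Impact

Firstly, our positive results require that a pairing exists and has been lost. They do not cover independently collected domains.

Secondly, Section 3 assumes exact invariance, and for $k>1$ each loss must be preserved separately. Exactness strengthens the impossibility result but idealizes the positive ones, which also use a large $\lambda$. Theorem 1 allows approximate invariance, but its density assumption excludes the 0-1 loss and constant classifiers. We report no experiments.

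Finally, the results show that shuffling two related datasets need not hide the relation between them. This matters when shuffling is used to protect privacy.

## Appendix

This appendix proves the general guarantee (A.1), the rates of DAIR and Sorted DAIR (A.2), the impossibility result (A.3), and the algorithmic result (A.4). In the proofs, augmented samples are indexed by their true partners.

## A Proofs

### A.1 Proof of the general guarantee (Theorem 1)

Let $\phi_u=\tau^{-1}\mathbf 1_{[u,u+\tau]}$, so that $\|\phi_u-\phi_v\|_{L^1}=2\min\{1,|u-v|/\tau\}$. Put

$$S_\theta=\sum_i(\phi_{A_i}-\phi_{B_i}),\qquad q(\theta)=\mathbb E\min\{1,|A-B|/\tau\}.$$

The sum does not depend on the pairing, so $\|S_\theta\|_{L^1}\le2n\Delta(\theta)/\tau$. We now bound its mean from below.

Fix $t\in\mathbb R$. The variable $X=\tau S_\theta(t)$ is a sum of $n$ i.i.d. terms in $\{0,\pm1\}$. Let $m$ be their mean, and let $p(t)\le2\kappa\tau$ be the probability that a term is nonzero. Then $v:=\mathbb EX^2=np+n(n-1)m^2$. Writing $(n)_j$ for the falling factorial,

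$$\mathbb EX^4=np+4(n)_2m^2+3(n)_2p^2+6(n)_3pm^2+(n)_4m^4\le4v+3v^2.$$

Hölder's inequality gives $v^3\le(\mathbb E|X|)^2\,\mathbb EX^4$. Since $v\ge np$,

$$\mathbb E|X|\ge\frac{v}{\sqrt{4+3v}}\ge\frac{np}{\sqrt{4+3np}}\ge p(t)\sqrt{\frac{nN}{10\kappa}}.$$

As $\int p(t)\,dt=2\tau q(\theta)$, we obtain $\mathbb E\|S_\theta\|_{L^1}\ge2q(\theta)\sqrt{nN/(10\kappa)}$.

Replacing one pair changes $\|S_\theta\|_{L^1}$ by at most 4. Let $u=H(\delta)+\log(1/\alpha)$. By McDiarmid's inequality, with probability at least $1-\alpha$, every $\theta_0$ in a minimal $\delta$-net satisfies $\|S_{\theta_0}\|_{L^1}\ge\mathbb E\|S_{\theta_0}\|_{L^1}-\sqrt{8nu}$. On this event,

$$q(\theta_0)\le\sqrt{10\kappa/N}\,\big(\sqrt n\,\Delta(\theta_0)/\tau+\sqrt{2u}\big).$$

If $\theta_0$ approximates $\theta$, then $\Delta(\theta_0)\le\Delta(\theta)+2\delta$ and $q(\theta)\le q(\theta_0)+2\delta/\tau$. The theorem follows from $\sqrt{10\kappa n/N}\ge2$ and $\mathbb P(|A-B|>\tau)\le q(\theta)$. ∎

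### A.2 Proof of the rates of DAIR and Sorted DAIR (Theorem 3)

Divide $[0,1]^d$ into $M\asymp n/(\log n)^{d+2}$ equal cubes, and let $J=\lceil\log_2n\rceil+2$. Round the coefficients of Taylor polynomials to multiples of $M^{-s/d}$. This gives, for each cube, a list of at most $n^C$ vector-valued polynomials of degree less than $s$. Every $h\in\mathcal F-\mathcal F$ is within $\delta=C_0M^{-s/d}$ of one of them on that cube, where $C_0\ge1$ is a constant.

We claim that, outside an event of probability at most $e^{-c\log^2n}$, the following holds. For every $f\in\mathcal F$ with $\|f-f^\star\|_\infty>4J\delta$, there is an index $i$ such that

$$|A_i-B_i|>\delta,\qquad\text{and, if }ks>d,\qquad|A_i-B_{i'}|>\delta\ \text{ for all }i'. \tag{2}$$

**Step 1: a short description of the error.** Let $h=f-f^\star$, and let $S_j$ be the set of cubes on which $\sup|h|>4j\delta$. Since $S_J\ne\emptyset$ and $\#S_1\le n$, some $1\le j<J$ has $\#S_{j+1}\ge\#S_j/2$. Put $b=\#S_j\ge1$.

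Let $g$ equal a listed approximation of $h$ on each cube of $S_j$, and zero elsewhere. Then $\|h-g\|_\infty\le4J\delta$. Define

$$E=\{x:|g(x)|>(4j+2)\delta\}.$$

On a cube of $S_{j+1}$ we have $\sup|g|>(4j+3)\delta$. A polynomial of bounded degree on a cube of side $r$ has Lipschitz constant at most $C/r$ times its supremum. Hence $E$ contains a subcube of side $cr/J$ in each such cube, and

$$n\operatorname{vol}(E)\ge\frac{cnb}{MJ^d}\ge cb\log^2n. \tag{3}$$

There are at most $n^{Cb}$ descriptions $(j,S_j,g)$ with $b$ cubes. Fix one that satisfies (3).

**Step 2: pairs that detect the error.** For $x\in E$, let $l(x)$ be the first coordinate attaining $|g(x)|$. Call $i$ a *candidate* if $x_i\in E$, $T_i\in[2,3]^k$, and, with $l=l(x_i)$,

$$\sigma_{il}\,g_l(x_i)>0,\qquad\tilde\sigma_{il}\,g_l(\tilde x_i)\le0.$$

Each index is a candidate with probability at least $\operatorname{vol}(E)/\kappa$. By (3) and Chernoff's bound, the number $m$ of candidates is at least $cb\log^2n$, except with probability $e^{-cb\log^2n}$.

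Take any $h$ with this description and any candidate $i$. Since $|h|\le2\le T_{il}$,

$$B_{il}-A_{il}=\sigma_{il}h_l(x_i)-\tilde\sigma_{il}h_l(\tilde x_i).$$

We have $\sigma_{il}h_l(x_i)>(4j+1)\delta$. The quantity $\tilde\sigma_{il}h_l(\tilde x_i)$ is at most $\delta$ if $\tilde x_i$ lies in a cube of $S_j$, and at most $4j\delta$ otherwise. Thus $|A_i-B_i|>\delta$.

**Step 3: some candidate has no false partner.** Assume $ks>d$. Let $A_i^g,B_i^g$ be the root losses of $f^\star+g$. Say that distinct indices $i,i'$ *collide* if $|A_i^g-B_{i'}^g|\le9J\delta$ or $|B_i^g-A_{i'}^g|\le9J\delta$. Since $\|h-g\|_\infty\le4J\delta$, a candidate that collides with no index satisfies (2) for every $h$ with this description.

Condition on all inputs and signs, on the set of candidates, and on the values $T_i$ of the non-candidates. The values $T_i$ of the candidates are then independent, with densities at most $\kappa^2$. Reveal them one at a time. Given the past, a new candidate collides with a non-candidate or a revealed candidate with probability at most

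$$\rho_n=Cn(J\delta)^k\to0.$$

Suppose every candidate collides with some index. Then, in either the increasing or the decreasing order of revelation, at least half of them collide when revealed. This has probability at most $2\cdot2^m\rho_n^{m/2}\le2e^{-m}$.

Summing over descriptions bounds the total failure probability by $\sum_{b\ge1}3n^{Cb}e^{-cb\log^2n}$. This proves the claim.

**Parts (a) and (b).** Both regularizers vanish at $f^\star$, whose objective value is $n^{-1}\sum_i\|T_i\|_2^2$. By (2), every $f$ with $\|f-f^\star\|_\infty>4J\delta$ has objective value at least $\lambda\delta^2/n\ge n^{s/d}$. By Markov's inequality, such an $f$ is a minimizer with probability at most $\kappa n^{-s/d}+e^{-c\log^2n}$. The error never exceeds 2, so its expectation is at most $4J\delta+Cn^{-s/d}$.

**Part (c).** Use a grid with between $4n$ and $Cn$ cubes. In the first coordinate of $f^\star$, put a smooth bump of height $cn^{-s/d}$ inside each cube, with independent uniform signs. Under the clean law, the inputs are independent of these signs. At least half of the cubes contain no input, and their signs remain uniform given the data. Any estimator therefore has average $L^1$ error, and hence average $L^2$ error, at least $cn^{-s/d}$. ∎

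### A.3 Proof of impossibility below the threshold (Theorem 4)

The first lemma applies the cycle computation of Bai & Hsing (2005) to two different kernels; see also Jiao et al. (2025).

**Lemma 6.** *Let $K_1,K_2$ be probability densities with respect to a product probability measure $P_0\otimes P_0$. Suppose they define positive semidefinite finite-rank operators on $L^2(P_0)$ of norm at most $\Lambda$, where $\Lambda\ge1$. Let $L_1,L_2$ be the densities of the corresponding unpaired samples with respect to $\mathbb Q=P_0^{\otimes2n}$. Then*

$$\mathbb E_{\mathbb Q}L_1L_2\le e\,\Lambda^{2n}(n+1)^{\operatorname{tr}K_1K_2}.$$

*Proof.* We have $L_r=\frac1{n!}\sum_\pi\prod_iK_r(z_i,\tilde z_{\pi(i)})$. The union of two matchings splits into cycles, and a cycle through $j$ originals integrates to $\operatorname{tr}[(K_1K_2)^j]$. By the generating function of the cycle index of the symmetric group, $\mathbb E_{\mathbb Q}L_1L_2$ is the coefficient of $u^n$ in

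$$\exp\Big(\sum_{j\ge1}\frac{u^j}{j}\operatorname{tr}[(K_1K_2)^j]\Big)=\prod_r(1-u\mu_r)^{-1},$$

where $\mu_r\in[0,\Lambda^2]$ are the eigenvalues of $K_1K_2$. All coefficients are nonnegative, so this one is at most $u^{-n}\prod_r(1-u\mu_r)^{-1}$ for $0<u<\Lambda^{-2}$. Take $u=v/\Lambda^2$ with $v=n/(n+1)$. The result follows from $v^{-n}\le e$ and $(1-vt)^{-1}\le(1-v)^{-t}$ for $t\in[0,1]$. ∎

**The random perturbation.** Fix $p\in(k,d/s)$ and $s'\in(s,d/p)$. Let $M=2^{j_0d}$ grow with $n$ so that

$$(\log n)^{k+1}=o(M^{1-k/p}). \tag{4}$$

Let $\psi$ be smooth, equal to 1 on $[0,1]^d$, and supported in $(-\frac12,\frac32)^d$. Let $\xi_{j\nu}$ be i.i.d. vectors with a $C^\infty$ density on $\mathbb R^k$ supported in $[-1,1]^k$. Define

$$W(x)=\sum_{j\ge j_0}2^{-js'}\sum_{\nu\in\{0,\dots,2^j-1\}^d}\xi_{j\nu}\,\psi(2^jx-\nu).$$

The supports at each level have bounded overlap. Thus, surely, $\|W\|_{C^s}=o(1)$ and $\|W\|_\infty=o(M^{-s/d})$.

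**Lemma 7.** *For every complex function $v$ with $|v|\le e^k$ and every $\omega\in\mathbb R^k$ with $\|\omega\|_2^p\ge M$,*

$$\mathbb E\exp\Big(c\,\|\omega\|_2^p\,\Big|\int_{[0,1]^d}v(x)e^{-\mathrm i\omega\cdot W(x)}dx\Big|^2\Big)\le2.$$

*Proof.* Choose $j\ge j_0$ with $2^{jd}\le\|\omega\|_2^p<2^{(j+1)d}$, and condition on all other levels of $W$.

For each $x$, some $\nu$ has $\psi(2^jx-\nu)=1$. So $|\mathbb Ee^{-\mathrm i\omega\cdot W(x)}|$ is at most the modulus of the characteristic function of $\xi_{j\nu}$ at $2^{-js'}\omega$. That function decays faster than any power, and $2^{-js'}\|\omega\|_2\ge\|\omega\|_2^{1-ps'/d}$, where the exponent is positive. The conditional mean of the integral is therefore $O(\|\omega\|_2^{-p/2})$.

Each of the $2^{jd}$ variables at level $j$ changes the integral by at most $C2^{-jd}$. By McDiarmid's inequality, its centered real and imaginary parts are sub-Gaussian with variance proxy $C2^{-jd}\le C\|\omega\|_2^{-p}$. These two bounds give the lemma for small enough $c$. ∎

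**Step 1: finite-rank kernels.** Let $P_0$ have density $\varphi(y)$ on $[0,1]^d\times\mathbb R^k$. Let $P_f$ be the law of $z$ when $f^\star=f$, and put $w_f=dP_f/dP_0$. For spurious laws $w_f=1$. For clean laws $w_f=\varphi(y-f(x))/\varphi(y)\in[e^{-k},e^k]$.

Put $R=2\log n$. We *truncate* the augmenter: when $T\notin[0,R)^k$, it resamples conditionally on that event only. This changes the law of the data by at most $Cne^{-R}=o(1)$ in total variation.

Next, split $[0,R)^k$ into dyadic cells, and treat its complement as one more cell. For now, let the augmenter resample conditionally on the cell containing $T$. The pair then has density

$$K_f(z,\tilde z)=\sum_U\frac{u_U(z)\,u_U(\tilde z)}{P_f(a(\cdot;f)\in U)},\qquad u_U=w_f\,\mathbf 1\{a(\cdot;f)\in U\},$$

with respect to $P_0\otimes P_0$, where $U$ ranges over cells.

The functions $u_U$ have disjoint supports, so the nonzero eigenvalues of $K_f$ are $\mathbb E_{P_f}[w_f\mid T\in U]$. For spurious laws these equal 1. For clean laws, averaging $w_f$ over $\sigma$ gives

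$$\prod_l\frac{1+\cosh T_l\cosh f_l(x)}{1+\cosh T_l}\le e^{k\|f\|_\infty^2/2}.$$

Thus Lemma 6 applies with $\Lambda=1$ for spurious laws. For clean laws with $\|f\|_\infty\le\epsilon$, it applies with $\Lambda=e^{k\epsilon^2/2}$.

**Step 2: the trace.** For $f,g\in\mathcal F$, define

$$X_{t,\omega}=\int_{[0,1]^d}\frac{\varphi(t+f(x))}{\varphi(t)}\,e^{\mathrm i\omega\cdot(f(x)-g(x))}dx.$$

We claim that, uniformly over partitions,

$$\operatorname{tr}K_fK_g\le C+C\int_{[-R,R]^k}\int_{\mathbb R^k}|X_{t,\omega}|^2\,d\omega\,dt. \tag{5}$$

The argument uses the Fourier criterion for square-integrable occupation densities (Geman & Horowitz, 1980). We may assume that the integral is finite.

Let $p_{UV}=P_0(a(\cdot;f)\in U,\ a(\cdot;g)\in V)$, with marginals $p_U$ and $p'_V$. The bounds on $w_f$ and $w_g$ give

$$\operatorname{tr}K_fK_g\le C\sum_{U,V}\frac{p_{UV}^2}{p_U\,p'_V}.$$

Each row and each column of this sum is at most 1. The unbounded cell therefore contributes at most 2.

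Under $P_0$, the pair $(t,t')=(y-f(x),\,y-g(x))$ has law $dt\,m_t(dt')$. Here $m_t$ is the image of $\varphi(t+f(x))\,dx$ under $x\mapsto t+f(x)-g(x)$. Its Fourier transform has modulus $\varphi(t)|X_{t,\omega}|$. By Plancherel's theorem, for almost every $t\in[-R,R]^k$ it has a density $\rho(t,\cdot)$ with

$$\int\frac{\rho(t,t')^2}{\varphi(t)^2}\,dt'=(2\pi)^{-k}\int|X_{t,\omega}|^2\,d\omega.$$

For a bounded cell $U$, let $U^\pm$ be the union of its coordinate reflections. Then $p_U\ge c\int_{U^\pm}\varphi$, and likewise for $p'_V$. Cauchy–Schwarz gives

$$\frac{p_{UV}^2}{p_U\,p'_V}\le C\int_{U^\pm\times V^\pm}\frac{\rho(t,t')^2}{\varphi(t)\varphi(t')}\,dt\,dt'.$$

On the support of $\rho$ we have $|t-t'|\le2$, so $\varphi(t')\ge c\varphi(t)$. Summing over cells proves (5).

**Step 3: averaging over the perturbation.** Fix $f_0\in\frac12\mathcal F$. Let $f=f_0+W'$ and $g=f_0+W$, where $W'$ is an independent copy of $W$. Both lie in $\mathcal F$ for large $n$.

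The frequencies with $\|\omega\|_2^p<M$ contribute at most $CR^kM^{k/p}$ to the integral in (5). Let $Y$ be the rest of that integral. Since $p>k$,

$$Z:=\int_{[-R,R]^k}\int_{\|\omega\|_2^p\ge M}\|\omega\|_2^{-p}\,d\omega\,dt\le CR^kM^{k/p-1}.$$

Apply Jensen's inequality to the probability measure $Z^{-1}\|\omega\|_2^{-p}\,d\omega\,dt$, and then Lemma 7 conditionally on $W'$. This gives $\mathbb Ee^{cY/Z}\le2$. By (4), $Z\log n\to0$, so $\mathbb E(n+1)^{CY}\le2$ for large $n$.

Let $\mathbb U_{f_0}$ be the law of the unpaired data when $f^\star=f_0+W$, averaged over $W$. Jensen's inequality, Lemma 6 and (5) yield

$$\begin{aligned}
\mathrm{KL}(\mathbb U_{f_0}\,\|\,\mathbb Q)&\le\log\mathbb E_{f,g}\mathbb E_{\mathbb Q}L_fL_g\\
&\le2n\log\Lambda+C(\log n)^{k+1}M^{k/p}=2n\log\Lambda+o(M).
\end{aligned}\tag{6}$$

Now refine the partition. For bounded functions $u,v$,

$$\mathbb E[u(z)v(\tilde z)]=\mathbb E\big[\mathbb E(u\mid\text{cell})\,\mathbb E(v\mid\text{cell})\big].$$

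By martingale convergence, the pair law converges weakly to that of the truncated augmenter. Taking products, shuffling and averaging over $W$ preserve weak convergence. Since KL divergence is lower semicontinuous, (6) holds for the truncated augmenter.

**Step 4: Fano's inequality.** Let $\zeta>0$ be a small constant. In the first coordinate, put a smooth bump of height $0$ or $\zeta M^{-s/d}$ inside each of the $M$ cubes at level $j_0$. The Varshamov–Gilbert bound (Tsybakov, 2009) gives at least $2^{M/8}$ patterns at pairwise Hamming distance at least $M/8$. The corresponding functions $f_0$ lie in $\frac12\mathcal F$ and are $c\zeta M^{-s/d}$-separated in $L^2$.

For (a), take $M\asymp n^{d/(2s+d)}$. With $\epsilon=2\zeta M^{-s/d}$, we have $2n\log\Lambda=nk\epsilon^2\le C\zeta^2M$.

For (b), choose $p$ so close to $d/s$ that $\gamma(d/s)(1-k/p)>k+1$, and take $M\asymp(\log n)^{\gamma d/s}$. Here $\Lambda=1$.

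In both cases (4) holds, and for small $\zeta$ the bound (6) is at most $\frac14\log2^{M/8}$. By Fano's inequality, every procedure misidentifies a uniformly chosen $f_0$ with probability at least $3/4-o(1)$. Removing the truncation changes this probability by $o(1)$.

Apply this to the procedure that outputs the $f_0$ nearest to $\hat f$. Since $\|W\|_\infty=o(M^{-s/d})$, misidentification implies $\|\hat f-f^\star\|_{L^2}\ge cM^{-s/d}$. This proves both parts. ∎

### A.4 Proof of the efficient rate (Theorem 5)

The coarse-to-fine scheme below is in the spirit of frequency marching (Barnett et al., 2017). We use the following consequence of the exponential inequality of Giné et al. (2000) and decoupling (de la Peña & Montgomery-Smith, 1995).

Let $G$ be a bounded kernel, evaluated on at most $n$ i.i.d. variables, whose mean given either argument is zero. Let $\bar v$ bound its second moment given either argument. Then, with probability at least $1-n^{-2}$,

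$$\Big|\sum_{i\ne j}G_{ij}\Big|\le C(\log n)^2\Big(\|G\|_\infty+n\sqrt{\mathbb EG^2}+\sqrt{n\bar v}\Big). \tag{7}$$

Let $\Pi_M$ be the $L^2$ projection onto piecewise polynomials of degree less than $s$ on $M$ dyadic cubes. Its range has an orthonormal basis $(e_\alpha)$ in which each function is supported in one cube and bounded by $C\sqrt M$. For $f\in\mathcal F$ we have $\|f-\Pi_Mf\|_\infty\le CM^{-s/d}$.

**Initialization.** Fix a small $\eta'>0$, and put $n_0=\lceil n^{\eta'}\rceil$ and $\beta^\star=(1-2\eta')s/d$. With $M\asymp n_0^{1/4}$, estimate the coefficients of $f^\star$ by averaging $y_ie_\alpha(x_i)$ over $i\le n_0$. Each estimate has variance $O(1/n_0)$. By Chebyshev's inequality, all errors are at most $n_0^{-1/4}$ with probability tending to one. The resulting estimate $\hat f_1$ then has uniform error at most $n^{-\beta_1}$, for some constant $\beta_1\in(0,\beta^\star)$.

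**One round.** Fix an integer $m\ge1+3/\beta_1$. Choose a bounded, compactly supported $\Psi:\mathbb R^k\to\mathbb R^k$ that satisfies $\Psi(u)=u$ on $[-2,2]^k$ and is orthogonal to all polynomials of degree less than $m$. To obtain one, subtract from $u\mathbf 1_{[-2,2]^k}(u)$ a suitable polynomial restricted to $[3,4]^k$. Let $\chi_t$ be a smooth probability density with compact support in the interior of $Q_t=[t,t+1)^k$.

In round $t\ge1$, suppose that $h=f^\star-\hat f_t$ satisfies $\|h\|_\infty\le\tau=n^{-\beta_t}$, where $\beta_t\ge\beta_1$. Put $r_i=y_i-\hat f_t(x_i)$ and $B_j=a(\tilde z_j;\hat f_t)$. For a value $M\le n$ chosen below, compute

$$G_{ij}=\frac\tau n\,e_\alpha(x_i)\,\frac{\chi_t(r_i)}{\varphi(r_i)}\,\Psi\Big(\frac{r_i-B_j}{\tau}\Big),\qquad\hat c_\alpha=\sum_{i>n_0}\sum_{j=1}^nG_{ij},$$

and set $\hat f_{t+1}=\Pi_M\hat f_t+\sum_\alpha\hat c_\alpha e_\alpha$. The sum over $j$ does not use the pairing, and the round costs $O(n^2)$ operations.

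**Independence between rounds.** For large $n$, $G_{ij}\ne0$ implies that $T_i,T_j\in Q_t$ and that all signs in $\sigma_i$ are positive. Let $I_u=\{i>n_0:T_i\in Q_u\}$. Condition on these index sets, on the first $n_0$ pairs, and on the pairs in $I_1,\dots,I_{t-1}$.

By induction, this information determines whether the earlier rounds met their error bounds, and it determines $\hat f_t$ when they did. The pairs in $I_t$ remain i.i.d., with their law conditioned on $T\in Q_t$. Also, with probability tending to one, $\#I_t=n\mathbb P(T\in Q_t)+O(n_0\sqrt n)$.

**True partners.** When $\chi_t(r_i)\ne0$, we have $r_i-B_i=h(x_i)-\tilde\sigma_ih(\tilde x_i)$. After division by $\tau$, this lies in the region where $\Psi$ is the identity. The independent signs $\tilde\sigma_i$ give the second term mean zero. Moreover,

$$\int\chi_t(r)\,\frac{\varphi(r-h(x))}{\varphi(r)}\,dr=1+O(\tau).$$

The conditional mean of $\sum_{i\in I_t}G_{ii}$ is therefore

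$$\langle h,e_\alpha\rangle+O\big(\tau^2M^{-1/2}+\tau n_0/\sqrt n\big).$$

**False partners.** For distinct $i,j\in I_t$, integrating $G_{ij}$ over $T_i$ or over $T_j$ pairs $\Psi$ with a function that is smooth on the relevant neighborhood. Taylor's theorem and the vanishing moments show that both conditional means are $O(\tau^m)$. The same holds for the mean over $T_i$ when $j\le n_0$. The total effect of these means is $O(n^2\tau^m)=O(\tau/n)$.

The variables $G_{ii}+\sum_{j\le n_0}G_{ij}$, for $i\in I_t$, are conditionally i.i.d. and bounded by $Cn_0\tau|e_\alpha(x_i)|/n$. By Bernstein's inequality, their sum is within $C\tau n_0(\log n)/\sqrt n$ of its mean, with probability $1-O(n^{-2})$.

For the remaining terms, those with distinct $i,j\in I_t$, subtract the conditional means and apply (7) to each coordinate. Given either pair and both inputs of the other, $\Psi((r_i-B_j)/\tau)$ is nonzero with probability $O(\tau^k)$. Since $M\le n$,

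$$\|G\|_\infty\le C\tau/\sqrt n,\qquad n^2\,\mathbb EG^2\le C\tau^{2+k},\qquad n\bar v\le C\tau^{2+k}.$$

A union bound over the $O(n)$ coefficients now shows that, with probability tending to one,

$$\|f^\star-\hat f_{t+1}\|_\infty\le C\Big(M^{-s/d}+\tau^2+(\log n)^2\,\tau\sqrt{M(\tau^k+n^{2\eta'-1})}\Big). \tag{8}$$

**Iteration.** Define

$$F(\beta)=\min\Big\{2\beta,\ \frac{s}{2s+d}\big(2\beta+\min\{k\beta,\,1-2\eta'\}\big)\Big\}.$$

Take any $\beta_{t+1}$ between $\beta_t$ and $\min\{F(\beta_t),\beta^\star\}$, strictly below the latter, and set $M\asymp n^{\beta_{t+1}d/s}\log n$. Then $M\le n$, and the right side of (8) is at most $n^{-\beta_{t+1}}$ for large $n$.

Because $ks>d$, the continuous function $F(\beta)-\beta$ is positive on $(0,\beta^\star)$. A fixed number of rounds therefore reaches an exponent above $\beta^\star-\eta'$. Taking $\eta'$ small enough in terms of $\eta$ completes the proof. ∎
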